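\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ib}{\bar{I}}
\newcommand{\ES}{E^{\mathrm{S}}}

\begin{document}

\title{Energy-Efficient Broadcasting of Non-FIFO Packets: The Exact Two-User Limit and the Worst-Case Loss of Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimum energy needed to deliver packets with arbitrary arrival instants and deadlines over a single-antenna Gaussian broadcast channel whose gains vary in time or frequency. The setting is off-line, with known gains, long codewords and no feedback. Work on energy-efficient transmission optimizes over schedulers, which pick a point of the capacity region in each epoch. We optimize over all codes and find that the best scheduler is in general not optimal. For two users, we first derive conditions that every code must satisfy. We then give a scheme that meets them, so that the minimum energy is the value of an explicit convex program of polynomial size. For $K$ users with positive gains, we show that scheduling is optimal for all traffic if and only if no two users ever exchange their order of strength. Finally, if the nonzero gains within each epoch differ by a factor of at most $\Delta$, we show that the supremum of the ratio of the scheduling energy to the minimum energy is $K-(K-1)\Delta^{-1/(K-1)}$, which tends to $K$ as $\Delta$ grows.
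\end{abstract}

\section{Introduction}
Transmission power is a convex function of rate, so a transmitter saves energy by sending its data as slowly as the deadlines allow. For a point-to-point link, the best schedule was found in \cite{UPE} for a common deadline and in \cite{Zafer} for First-In-First-Out (FIFO) deadlines. Zhou and Liu \cite{ZhouLiu} pointed out that a link shared by different services carries \emph{non-FIFO} packets, which arrive later than other packets but must leave earlier. They gave an optimal scheduler for such traffic, which coincides with the critical-interval algorithm for processor speed scaling \cite{YDS}.

Different services usually belong to different users, so the natural setting for such traffic is the downlink. Energy-efficient scheduling over multiuser and fading channels was cast as a convex program in \cite{UE}. Downlink scheduling with individual deadlines was studied in \cite{Miao}, and with energy harvesting in \cite{Erkal}. On the information-theoretic side, when all messages are present at the start and are due at the end, separate superposition coding in each channel state is optimal for private messages \cite{ElGamal80,Tse,LiGoldsmith}. Unequal decoding times were considered in \cite{LiuErkip,Langberg}, and \cite{Nikbakht} gave second-order achievable rates for messages with unequal arrival instants and deadlines. In a linear model of the multi-antenna downlink, \cite{AoI} showed that linear coding meets no more deadlines than symbol scheduling does.

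The formulations in \cite{UPE,Zafer,ZhouLiu,UE,Miao,Erkal} replace the physical layer by a power-rate function and then optimize the rates. They therefore give the least energy of a \emph{scheduler}, which need not be the least energy with which the packets can be delivered. Indeed, while a packet is being sent to one user, a stronger user overhears it. If the second user later becomes the weaker one and has an urgent packet to receive, what it overheard lets the two packets share one codeword. This way of using side information is known \cite{Tuncel,KramerShamai}, and it is called piggyback coding in the literature on receiver caching \cite{SWT}. There the side information is supplied from outside the channel. Here it has to be created over the channel, after a packet arrives, and used before that packet expires.

In this paper, we therefore minimize the energy over all codes. We consider the single-antenna Gaussian downlink in the off-line setting, with long codewords and no feedback. Our main result is the exact minimum energy for two users, with any number of packets, any arrival instants and deadlines, and any piecewise constant gains (Theorems \ref{thm:converse} and \ref{thm:main}). To our knowledge, no such characterization was known for a downlink in which the order of the users changes. The main work is the converse, which reduces an arbitrary code to a matching problem between power layers of different epochs. For $K$ users with positive gains, we identify the channels on which scheduling is always optimal (Theorem \ref{thm:dichotomy}). We also determine the worst-case loss of scheduling (Theorem \ref{thm:gap}). It approaches a factor of $K$, even on a time-invariant frequency-selective channel with $K$ nested packets. We do not determine the minimum energy of every instance when $K\ge3$.

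\section{System Model}
\subsection{Data Flow Model}
One transmitter serves $K$ users. Time is cut at all arrivals, deadlines and changes of the channel into \emph{epochs} $1,\dots,M$. Epoch $j$ has length (time-bandwidth product) $\tau_j>0$. There are $N$ packets. Packet $i$ has size $B_i$ and is addressed to user $k_i$. It arrives at the start of epoch $a_i$ and is due at the end of epoch $d_i\ge a_i$. No relation between the order of the arrivals and the order of the deadlines is assumed.

\begin{Def}
As in \cite{ZhouLiu}, $\C_i=\{a_i,\dots,d_i\}$ is the life time of packet $i$, and $\F_j=\{i: j\in\C_i\}$ is the set of packets alive in epoch $j$.
\end{Def}

Information is measured in nats. We write $[q]=\{1,\dots,q\}$ and $B(S)=\sum_{i\in S}B_i$.

\subsection{Transmission Model}
At blocklength $n$, epoch $j$ consists of $\lfloor n\tau_j\rfloor$ complex channel uses, in which user $k$ receives the vector
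\begin{align}
Y_{k,j}=\sqrt{h_{k,j}}\,X_j+Z_{k,j}.
\end{align}
The noise of each user is i.i.d.\ $\mathcal{CN}(0,1)$ and independent of the messages. The gains $h_{k,j}\ge0$ and the sizes, destinations and life times of the packets are known to everyone in advance. To avoid trivial cases, every epoch has a positive gain, and every packet $i$ has $h_{k_i,j}>0$ for some $j\in\C_i$. We write $Y_j=(Y_{1,j},\dots,Y_{K,j})$, $Y^j=(Y_1,\dots,Y_j)$ and $Y_k^j=(Y_{k,1},\dots,Y_{k,j})$.

The model includes frequency-selective channels. The bands of one time interval are listed as consecutive epochs, and every life time contains all of them or none. Their order is immaterial because there is no feedback.

The contents of the packets are independent messages $W_i$, uniform on finite sets $\mathcal{W}_i$. In a \emph{code}, $X_j$ is any function of $\{W_i:a_i\le j\}$, and the estimate of $W_i$ is any function of $Y_{k_i}^{d_i}$. These are the causality and deadline constraints.

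\begin{Def}
The sizes $\mathbf{B}=(B_i)$ are achievable with powers $\mathbf{P}=(P_j)$ if there is a sequence of codes with vanishing error probability such that $\liminf \frac1n\ln|\mathcal{W}_i|\ge B_i$ and $\limsup\frac1n\mathbb{E}\|X_j\|^2\le\tau_jP_j$ for all $i$ and $j$.
\end{Def}

By a diagonal argument, the set of achievable pairs $(\mathbf{B},\mathbf{P})$ is closed.

\subsection{Problem Formulation}
The \emph{minimum energy} is
\begin{align}
E^*=\inf\Big\{\sum_{j=1}^M\tau_jP_j:\ \mathbf{B}\text{ is achievable with }\mathbf{P}\Big\}.
\end{align}

We compare it with the energy of the best scheduler. Let $g_1\ge\dots\ge g_q$ be the positive gains in epoch $j$, and suppose that the corresponding users are to receive the amounts $R_1,\dots,R_q$ within that epoch. By \cite{Bergmans}, this is possible with power $P$ if and only if there are levels $0=z_0\le z_1\le\dots\le z_q\le P$ with
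\begin{align}\label{eq:region}
R_k\le\tau_j\ln\frac{1+g_kz_k}{1+g_kz_{k-1}},\qquad 1\le k\le q.
\end{align}
With $1/g_0=0$, the least such power is the convex function
\begin{align}\label{eq:f}
f_j(\mathbf{R})=\sum_{k=1}^q\Big(\frac1{g_k}-\frac1{g_{k-1}}\Big)\Big(e^{(R_k+\dots+R_q)/\tau_j}-1\Big).
\end{align}
We set $f_j=\infty$ if a user with zero gain is to receive a positive amount. A \emph{scheduler} chooses amounts $x_{i,j}\ge0$, $j\in\C_i$, with $\sum_jx_{i,j}=B_i$. It spends $\sum_j\tau_jf_j(\mathbf{R}_j)$, where $\mathbf{R}_j$ lists the total amount of each user in epoch $j$. The least energy of a scheduler is denoted by $\ES$. Clearly $E^*\le\ES$. For one user and a constant gain, computing $\ES$ is the problem of \cite{ZhouLiu} with the Shannon power-rate function.

All converse arguments use two conventions. First, the error probability of each packet depends only on the channel to its own user. We may therefore couple the noises so that, within each epoch, the outputs form a physically degraded chain in the order of their gains. Second, given a sequence of codes that achieves $(\mathbf{B},\mathbf{P})$, we pass to a subsequence along which the finitely many normalized mutual informations that we use converge, and we write $\Ib=\lim\frac1nI$. The following lemma is the standard step of \cite{Bergmans}.

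\begin{Lem}\label{lem:epi}
Let $U$ consist of messages and of outputs of epochs before $j$. Let $h_{k,j}>0$, and define $z$ by $\Ib(X_j;Y_{k,j}|U)=\tau_j\ln(1+h_{k,j}z)$. Then $0\le z\le P_j$, and every user $l$ with $h_{l,j}\le h_{k,j}$ satisfies $\Ib(X_j;Y_{l,j}|U)\ge\tau_j\ln(1+h_{l,j}z)$.
\end{Lem}

Proof: The first claim is the capacity bound of the Gaussian channel. For the second, put $\theta=h_{l,j}/h_{k,j}$ and $m=\lfloor n\tau_j\rfloor$. Then $Y_{l,j}=\sqrt\theta\,Y_{k,j}+\sqrt{1-\theta}\,Z'$ with independent standard noise $Z'$. The conditional entropy power inequality gives $e^{I(X_j;Y_{l,j}|U)/m}\ge\theta e^{I(X_j;Y_{k,j}|U)/m}+1-\theta$. Let $n\to\infty$. \hfill$\Box$

\section{The Optimal Off-line Policy for Two Users}\label{sec:two}
In this section $K=2$. Let $s_j$ and $w_j$ be the stronger and the weaker user of epoch $j$, with ties broken arbitrarily. For an interval $\Lambda$ of the power axis, define
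\begin{align}
u_j(\Lambda)=\int_\Lambda\frac{\tau_jh_{w_j,j}\,dz}{1+h_{w_j,j}z},\qquad
v_j(\Lambda)=\int_\Lambda\frac{\tau_jh_{s_j,j}\,dz}{1+h_{s_j,j}z},\qquad
\sigma_j(\Lambda)=v_j(\Lambda)-u_j(\Lambda).
\end{align}
A superposition layer that occupies $\Lambda$ conveys $u_j(\Lambda)$ to the weaker user and $v_j(\Lambda)$ to the stronger user. The difference $\sigma_j$ is a nonnegative measure, which we call the \emph{surplus}. Let $\phi_j(a,b)$ be the value of $f_j$ when $w_j$ receives $a$ and $s_j$ receives $b$. By \eqref{eq:region},
\begin{align}\label{eq:phi}
\phi_j(a,b)\le P\iff a\le u_j((z,P])\ \text{ and }\ b\le v_j((0,z])\ \text{ for some }z\in[0,P].
\end{align}

A scheduler wastes the surplus of every layer that it gives to the weaker user. The following example shows how two such surpluses can be combined. There are two epochs of unit length. The gains of users 1 and 2 are $(1,11)$ in the first and $(11,1)$ in the second. Packet 1 is for user 1, has size $\ln100$ and is alive in both epochs. Packet 2 is for user 2, has size $\ln10$ and is alive only in the second. If a scheduler sends $r$ nats in the first epoch, it spends $e^r+\frac{1000}{11}e^{-r}+\frac{78}{11}$, so $\ES\approx26.16$.

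Suppose instead that all of packet 1 is encoded in the first epoch with power 9. User 2 decodes it, while user 1 remains $\ln 10$ nats short. In the second epoch we again use power 9, and send one codeword indexed by packet 2 and by $\ln10$ nats of parity for packet 1. User 1 is now strong enough to decode both indices. User 2 can compute the parity, so it only has to find packet 2. Both deadlines are met with energy 18.

We will show that this operation, organized by deadlines, is all that coding can add. Besides the amounts $x_{i,j}$, $j\in\C_i$, introduce a variable $y_{i,j,m}$ whenever
\begin{align}\label{eq:allowed}
j,m\in\C_i,\qquad j<m,\qquad k_i=w_j=s_m .
\end{align}
It is the extra amount of packet $i$ that is encoded in epoch $j$ and completed by parity in epoch $m$. Put
\[
c_{i,j}=\sum_my_{i,j,m},\qquad p_m=\sum_{i,j}y_{i,j,m},\qquad
\mathcal{G}_{j,d}=\{i\in\F_j:k_i=w_j,\ d_i\le d\},
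\]
and consider the convex program
\begin{subequations}\label{eq:P}
\begin{align}
\min_{\mathbf{x},\mathbf{y},\mathbf{P}\ge0}~~&\sum_{j=1}^M\tau_jP_j\\
\text{subject to}~~&\sum_{j\in\C_i}(x_{i,j}+c_{i,j})=B_i,&&1\le i\le N;\label{eq:Pb}\\
&\phi_j\Big(\sum_{i\in\mathcal{G}_{j,d}}x_{i,j},\ \sum_{i\in\F_j\setminus\mathcal{G}_{j,d}}(x_{i,j}+c_{i,j})\Big)\le P_j,&&1\le j\le d\le M;\label{eq:Pc}\\
&\phi_j\Big(0,\ p_j+\sum_{i\in\F_j}(x_{i,j}+c_{i,j})\Big)\le P_j,&&1\le j\le M.\label{eq:Pd}
\end{align}
\end{subequations}
If $\mathbf{y}=0$, constraint \eqref{eq:Pc} with $d=M$ implies the other power constraints, and \eqref{eq:P} becomes the scheduling problem.

\subsection{Optimality Conditions}
Fix a sequence of codes that achieves $(\mathbf{B},\mathbf{P})$. Nothing is assumed about its structure, so we first extract power levels from it.

\begin{Def}
For nonempty $A\subseteq\F_j$, the residual power $z_j(A)\in[0,P_j]$ is defined by
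\begin{align}\label{eq:z}
\Ib(X_j;Y_j|W_A,Y^{j-1})=v_j((0,z_j(A)]),
\end{align}
where $W_A=(W_i)_{i\in A}$. We set $z_j(\emptyset)=P_j$.
\end{Def}

By degradedness, $Y_j$ can be replaced by $Y_{s_j,j}$ in \eqref{eq:z}, so Lemma \ref{lem:epi} applies. Further conditioning can only reduce the left side. Hence $z_j(A)$ does not increase when $A$ grows.

\begin{Def}
Let $S\subseteq[N]$. A sequence of sets $A_j\subseteq S\cap\F_j$, $1\le j\le M$, is admissible if the packets of each $A_j$ all belong to one user, which may depend on $j$, and $A_j\cap\F_{j+1}\subseteq A_{j+1}$ for all $j<M$.
\end{Def}

\begin{Lem}\label{lem:genie}
Let $(A_j)$ be admissible for $S$, and let $J$ be the set of epochs $j$ in which $A_j$ is nonempty and belongs to $w_j$. Then
\begin{align}\label{eq:genie}
B(S)\le\sum_{j=1}^Mv_j((z_j(S\cap\F_j),P_j])-\sum_{j\in J}\sigma_j((z_j(A_j),P_j]).
\end{align}
\end{Lem}

Proof: See Appendix \ref{app:genie}. \hfill$\Box$

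The proof lends the output of one user to the other, as in \cite{Ozarow}. The difference is that the loan is made packet by packet, and is withdrawn when the packet enters $A_j$. To choose the sets $A_j$, we divide the power of each epoch among the packets. The division depends on how the packets are numbered, and the numbering will be chosen later.

\begin{Def}
For $i\in\F_j$, the layer $(i,j)$ is the possibly empty interval
\[
\Lambda_{i,j}=\big(z_j([i]\cap\F_j),\ z_j([i-1]\cap\F_j)\big].
\]
It is common if all packets of $[i]\cap\F_j$ belong to $w_j$, and private otherwise. A common layer has color $w_j$ and span $[j,D_{i,j}]$, where $D_{i,j}=\max\{d_l:l\in[i]\cap\F_j\}$.
\end{Def}

\begin{Def}
The conflict graph $G$ has the common layers as its nodes. Two nodes are adjacent if their colors differ and their spans intersect. An edge between epochs $j<m$ is credited to the packet $\omega(j,m)=\min(\F_j\cap\F_m)$. The subgraph induced by the nodes $(i,j)$ with $i\le q$ is denoted by $G_q$.
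\end{Def}

The graph is bipartite. If $(i,j)$ has a neighbor in an epoch $m>j$, then some packet of $[i]\cap\F_j$ is still alive in epoch $m$, and so
\begin{align}\label{eq:omega}
\omega(j,m)\le i.
\end{align}
Given nonnegative node capacities, a \emph{matching} will mean an assignment of nonnegative weights to the edges in which the total weight at each node is at most its capacity. Let $\mu_q$ be the largest total weight of a matching in $G_q$. The next lemma says that one matching serves all values of $q$ at once.

\begin{Lem}\label{lem:match}
For any node capacities, $G$ has a matching in which, for every $q$, the edges credited to packets of $[q]$ have total weight at least $\mu_q$.
\end{Lem}

Proof: See Appendix \ref{app:match}. \hfill$\Box$

Independent sets of $G$ give admissible sequences in Lemma \ref{lem:genie}, while matchings of $G$ give values of $\mathbf{y}$ in \eqref{eq:P}. The duality between the two yields the converse.

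\begin{Theo}\label{thm:converse}
Let $K=2$. If $\mathbf{B}$ is achievable with $\mathbf{P}$, then there are $\mathbf{x},\mathbf{y}\ge0$ that satisfy \eqref{eq:Pb}--\eqref{eq:Pd}.
\end{Theo}

Proof: See Appendix \ref{app:converse}. \hfill$\Box$

\subsection{The Optimal Transmission Scheme}
Algorithm \ref{alg} turns any feasible point of \eqref{eq:P} into a code. An object of $t$ nats takes $\lfloor e^t\rfloor$ values. All codewords and hash values are drawn independently in advance.

\begin{algorithm}[htb]
\caption{\itshape The Optimal Scheme for Two Users}\label{alg}
\begin{algorithmic}[1]
\STATE Take a feasible point of \eqref{eq:P} and $0<\delta<1/2$. Split $W_i$ into pieces $W_{i,j}$, $j\in\C_i$, of $n(1-2\delta)(x_{i,j}+c_{i,j})$ nats. Start with empty parity lists $H_1,\dots,H_M$. Perform Steps 2--7 for each epoch $j$.
\STATE For $j\le d\le M$, let $V_{j,d}$ collect the pieces $W_{i,j}$ with $k_i=w_j$ and $d_i=d$. Let $V_{j,M+1}$ collect those with $k_i=s_j$.
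\STATE For each $y_{i,j,m}>0$, apply to $V_{j,d_i}$ a uniformly random hash function with $n(1-\delta)y_{i,j,m}$ nats of output, and append the result to $H_m$.
\STATE Set $\zeta_{j-1}=P_j$ and $\zeta_{M+1}=0$. For $j\le d\le M$, let $\zeta_d$ be the largest $z\in[0,P_j]$ with $u_j((z,P_j])=\sum_{i\in\mathcal{G}_{j,d}}x_{i,j}$.
\STATE Send $X_j=\sum_{d=j}^{M+1}X_{j,d}(H_j,V_{j,j},\dots,V_{j,d})$, where the codewords $X_{j,d}(\cdot)$ have i.i.d.\ $\mathcal{CN}(0,\zeta_{d-1}-\zeta_d)$ entries.
\STATE At the end of epoch $j$, user $s_j$ jointly decodes $(H_j,V_{j,j},\dots,V_{j,M+1})$.
\STATE At the end of epoch $d$, for $j\le d\le M$, user $w_j$ decodes $V_{j,d}$ from $Y_{w_j,j}$, from $H_j,V_{j,j},\dots,V_{j,d-1}$, and from the hashes of $V_{j,d}$.
\end{algorithmic}
\end{algorithm}

In each epoch the data of the weaker user are stacked by deadline, with the earliest deadline on top. A layer may hold more than the weaker user can resolve. That user postpones decoding until the missing parity reaches it, in epochs where it has become the stronger one. The other user is not disturbed by this parity, because it decoded the whole layer when it was sent. The stacking order ensures that an urgent layer never waits for a less urgent one.

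\begin{Theo}\label{thm:main}
Let $K=2$. The sizes $\mathbf{B}$ are achievable with powers $\mathbf{P}$ if and only if \eqref{eq:Pb}--\eqref{eq:Pd} have a solution $\mathbf{x},\mathbf{y}\ge0$. In particular, $E^*$ is the optimal value of \eqref{eq:P}, and Algorithm \ref{alg} applied to an optimal point approaches it as $n\to\infty$ and then $\delta\to0$.
\end{Theo}

Proof: See Appendix \ref{app:main}. \hfill$\Box$

Program \eqref{eq:P} has $\mathcal{O}(NM^2)$ nonnegative variables and $\mathcal{O}(N+M^2)$ further constraints. Each constraint is linear or bounds a nonnegative combination of at most two exponentials of linear forms. Standard convex programming methods therefore apply.

\section{The Loss of Scheduling for $K$ Users}
We return to an arbitrary number of users, and first ask on which channels the scheduling formulation is exact. The channel has a \emph{reversal} if $h_{k,j}<h_{l,j}$ and $h_{k,m}>h_{l,m}$ for some users $k,l$ and epochs $j,m$.

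\begin{Theo}\label{thm:dichotomy}
Suppose that all gains are positive. Then $E^*=\ES$ for every set of packets, with arbitrary intervals of epochs as life times, if and only if the channel has no reversal.
\end{Theo}

Proof: See Appendix \ref{app:dichotomy}. \hfill$\Box$

The ``if'' part is the classical converse for degraded channels, applied epoch by epoch. The ``only if'' part says that any reversal, however small, makes scheduling suboptimal for some traffic. We next determine how large the loss can be.

\begin{Def}
The spread of the channel is the largest ratio between two nonzero gains of the same epoch. For $K\ge2$ and $\Delta\ge1$, let
\begin{align}
\Gamma(K,\Delta)=K-(K-1)\Delta^{-1/(K-1)}.
\end{align}
\end{Def}

\begin{Theo}\label{thm:gap}
Every instance with $K\ge2$ users and spread at most $\Delta$ satisfies
\begin{align}
E^*\le\ES\le\Gamma(K,\Delta)\,E^*.
\end{align}
For every $K\ge2$ and $\Delta>1$, the constant $\Gamma(K,\Delta)$ cannot be reduced, even for time-invariant channels with $K$ frequency bands and $K$ packets with strictly nested life times.
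\end{Theo}

Proof: See Appendix \ref{app:gap}. \hfill$\Box$

The factor $\Gamma(K,\Delta)$ tends to $K$ as $\Delta\to\infty$, and to $1+\ln\Delta$ as $K\to\infty$. For ten users and a spread of 30~dB it is about $5.8$. The extremal channels have some zero gains, but these serve only to keep the spread at $\Delta$. The proof shows that the supremum of $\ES/E^*$ over all channels with positive gains is also $K$.

\section{Conclusion}
We studied the off-line minimum energy, over all codes, for packets with arbitrary life times on the single-antenna Gaussian downlink. For two users it is the value of the convex program \eqref{eq:P}, and it is approached by superposition in deadline order together with deferred parity. For $K$ users with positive gains, scheduling is optimal for all traffic exactly when the channel has no reversal. Over channels with spread at most $\Delta$, its worst-case loss is $\Gamma(K,\Delta)$. The exact minimum energy for three or more users remains open. In that case overhearing creates patterns of side information like those in \cite{Asadi}, where the capacity region was found for only some of the patterns.

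\appendices

\section{Proof of Lemma \ref{lem:genie}}\label{app:genie}
Put $S_j=S\cap\F_j$. Let $\kappa_j$ be the user of $A_j$, and let $\kappa_j=s_j$ if $A_j$ is empty. For $t\in\{j-1,j\}$, define
\begin{align}
\Phi_j(t)=\Ib(W_{A_j};Y_{\kappa_j}^t)+\Ib(W_{S_j\setminus A_j};Y^t|W_{A_j}).
\end{align}
Set $S_{M+1}=A_{M+1}=\emptyset$ and $\Phi_{M+1}(M)=0$. Note that $\Phi_1(0)=0$.

First, we bound the growth of $\Phi$ during an epoch. By the chain rule,
\begin{align}\label{eq:growth}
\Phi_j(j)-\Phi_j(j-1)=\Ib(W_{A_j};Y_{\kappa_j,j}|Y_{\kappa_j}^{j-1})+\Ib(W_{S_j\setminus A_j};Y_j|W_{A_j},Y^{j-1}).
\end{align}
The first term is zero if $A_j$ is empty. Otherwise it is at most
\[
\Ib(W_{A_j},Y^{j-1};Y_{\kappa_j,j})=\Ib(X_j;Y_{\kappa_j,j})-\Ib(X_j;Y_{\kappa_j,j}|W_{A_j},Y^{j-1}).
\]
By the capacity bound, \eqref{eq:z} and Lemma \ref{lem:epi}, this is at most $u_j((z_j(A_j),P_j])$ if $\kappa_j=w_j$, and at most $v_j((z_j(A_j),P_j])$ if $\kappa_j=s_j$.

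The second term of \eqref{eq:growth} is zero if $S_j$ is empty. Otherwise it equals
\[
\Ib(X_j;Y_j|W_{A_j},Y^{j-1})-\Ib(X_j;Y_j|W_{S_j},Y^{j-1})\le v_j((z_j(S_j),z_j(A_j)]),
\]
where the capacity bound is used if $A_j$ is empty. In all cases,
\begin{align}\label{eq:within}
\Phi_j(j)-\Phi_j(j-1)\le v_j((z_j(S_j),P_j])-\mathbf{1}\{j\in J\}\,\sigma_j((z_j(A_j),P_j]).
\end{align}

Next, we show that between two epochs
\begin{align}\label{eq:between}
\Phi_j(j)-\Phi_{j+1}(j)\ge\sum_{i\in S:\,d_i=j}B_i .
\end{align}
Order $S_j$ so that $A_j$ comes first, then $(A_{j+1}\cap S_j)\setminus A_j$, and then the remaining packets. Let $W_{\prec i}$ be the messages that precede $i$. The chain rule gives
\begin{align}\label{eq:expand}
\Phi_j(j)=\sum_{i\in A_j}\Ib(W_i;Y_{k_i}^j|W_{\prec i})+\sum_{i\in S_j\setminus A_j}\Ib(W_i;Y^j|W_{\prec i}).
\end{align}
Because the messages are independent, a term of this form does not increase when conditioning messages or observed outputs are removed. In particular, the term of a packet with $d_i=j$ is at least $\Ib(W_i;Y_{k_i}^j)$, which is at least $B_i$ by Fano's inequality.

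Now consider $\Phi_{j+1}(j)$. The messages that arrive in epoch $j+1$ are independent of the earlier messages and $Y^j$ taken together, so they can be deleted from it. Expand what remains in the order induced on $S_j\cap S_{j+1}$. By admissibility, $A_{j+1}\cap S_j$ is an initial segment of this order, and a surviving packet outside $A_{j+1}$ is also outside $A_j$. Hence the term of each surviving packet is obtained from its term in \eqref{eq:expand} by removing messages or outputs, and is no larger. This proves \eqref{eq:between}.

Summing over $j$, the left sides of \eqref{eq:within} and \eqref{eq:between} have the same total. This gives \eqref{eq:genie}. \hfill$\Box$

\section{Proof of Lemma \ref{lem:match}}\label{app:match}
The proof repeatedly eliminates a bisimplicial edge, a device from \cite{Golumbic}. We use induction on the number of nodes with positive capacity, and we ignore all other nodes. If there are none, the claim is trivial.

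Let $\beta$ be a node whose epoch $m$ is the latest. If $\beta$ has no neighbor, set its capacity to zero. No $\mu_q$ changes, and the induction hypothesis applies. Otherwise, let $\alpha$ be a neighbor of $\beta$ whose epoch $j<m$ is the latest. We record two facts.
\begin{enumerate}
\item Let $\gamma=(i,j')$ be a neighbor of $\beta$. Then $j'\le j$, so the span of $\gamma$ contains $[j,m]$. Moreover $\F_{j'}\cap\F_m\subseteq\F_j\cap\F_m$, so \eqref{eq:omega} gives $i\ge\omega(j',m)\ge\omega(j,m)$.
\item Every neighbor $\eta$ of $\alpha$ is adjacent to every neighbor $\gamma$ of $\beta$. Indeed, their colors differ. The span of $\eta$ starts no later than $m$ and ends no earlier than $j$, so it meets $[j,m]$, which lies in the span of $\gamma$.
\end{enumerate}

Let $\epsilon$ be the smaller of the capacities of $\alpha$ and $\beta$. Reduce both by $\epsilon$, and let $\mu_q'$ be the new optimal values. We claim that
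\begin{align}\label{eq:drop}
\mu_q'\ge\mu_q-\epsilon\,\mathbf{1}\{\omega(j,m)\le q\}\qquad\text{for all }q.
\end{align}
If $\omega(j,m)>q$, then by the first fact no neighbor of $\beta$ lies in $G_q$. In particular $\alpha$ does not, and so $\mu'_q=\mu_q$. If $\omega(j,m)\le q$ and at most one of $\alpha,\beta$ lies in $G_q$, then at most one capacity in $G_q$ is reduced, which costs at most $\epsilon$.

It remains to treat the case where both lie in $G_q$. Among the maximum matchings of $G_q$, take one with the largest weight on $\alpha\beta$, and suppose that this weight is below $\epsilon$. There are two possibilities.
\begin{enumerate}
\item Both nodes have other edges of positive weight, say $\alpha\eta$ and $\gamma\beta$. By the second fact, $\gamma\eta$ is an edge of $G_q$. Move a small weight from $\alpha\eta$ and $\gamma\beta$ to $\alpha\beta$ and $\gamma\eta$.
\item One of the two nodes has no other edge of positive weight, and hence has spare capacity. Increase the weight of $\alpha\beta$ slightly. If the other node was saturated, decrease another of its edges by the same amount.
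\end{enumerate}
Either step increases the weight of $\alpha\beta$ without decreasing the total, which is a contradiction. So $\alpha\beta$ has weight $\epsilon$, and removing this weight proves \eqref{eq:drop}.

At least one capacity has become zero. Apply the induction hypothesis to the reduced capacities, and add weight $\epsilon$ to $\alpha\beta$. This edge is credited to $\omega(j,m)$, so \eqref{eq:drop} shows that the resulting matching has the required property. \hfill$\Box$

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
Fix $\mathbf{P}$, and let $\mathcal{R}\subset\mathbb{R}_+^N$ be the set of size vectors for which \eqref{eq:Pb}--\eqref{eq:Pd} have a solution. It is compact and convex. It is also closed under decreasing a coordinate, since all variables of one packet can be scaled down. Suppose that $\mathbf{B}$ is achievable but is not in $\mathcal{R}$. Then there are weights $\pi_i\ge0$ with $\sum_i\pi_iB_i>\sum_i\pi_iB_i'$ for all $\mathbf{B}'\in\mathcal{R}$. Number the packets so that $\pi_1\ge\dots\ge\pi_N$. We will construct $\mathbf{B}'\in\mathcal{R}$ with
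\begin{align}\label{eq:prefix}
B'([q])\ge B([q]),\qquad1\le q\le N.
\end{align}
Multiplying by $\pi_q-\pi_{q+1}$, where $\pi_{N+1}=0$, and summing then gives a contradiction.

Form the layers and the conflict graph for this numbering. The layers of one epoch are disjoint, and those with $i\le q$ cover $(z_j([q]\cap\F_j),P_j]$. Give the node $(i,j)$ the capacity $\sigma_j(\Lambda_{i,j})$.

First, we bound $B([q])$. By the K\H{o}nig--Egerv\'ary theorem \cite{Schrijver}, in a bipartite graph the maximum weight of a matching equals the minimum total capacity of a vertex cover. Hence $G_q$ has an independent set $\mathcal{I}$ whose capacity is the total capacity of $G_q$ minus $\mu_q$. Define
\[
A_m=\F_m\cap\bigcup_{(i,j)\in\mathcal{I},\ j\le m}\big([i]\cap\F_j\big),\qquad1\le m\le M.
\]
Clearly $A_m\subseteq[q]\cap\F_m$ and $A_m\cap\F_{m+1}\subseteq A_{m+1}$. If packet $l$ is placed in $A_m$ by the node $(i,j)$, then $k_l$ is the color of that node, and $j\le m\le d_l\le D_{i,j}$. All nodes of $\mathcal{I}$ whose spans contain $m$ have the same color, because $\mathcal{I}$ is independent. So the packets of $A_m$ belong to one user, and $(A_m)$ is admissible for $[q]$.

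For $(i,j)\in\mathcal{I}$ we have $A_j\supseteq[i]\cap\F_j$. Hence $j\in J$ and $\Lambda_{i,j}\subseteq(z_j(A_j),P_j]$. The sum subtracted in \eqref{eq:genie} is therefore at least the capacity of $\mathcal{I}$, and Lemma \ref{lem:genie} gives
\begin{align}\label{eq:upper}
B([q])\le\sum_{\substack{(i,j)\text{ private}\\ i\le q}}v_j(\Lambda_{i,j})+\sum_{\substack{(i,j)\text{ common}\\ i\le q}}u_j(\Lambda_{i,j})+\mu_q .
\end{align}

Next, we construct $\mathbf{B}'$. Take the matching of Lemma \ref{lem:match}. Start from $\mathbf{x}=\mathbf{y}=0$ and make the following additions.
\begin{enumerate}
\item For a private layer $(i,j)$, choose $l\in[i]\cap\F_j$ with $k_l=s_j$, and add $v_j(\Lambda_{i,j})$ to $x_{l,j}$.
\item For a common layer $(i,j)$, choose $l\in[i]\cap\F_j$ with $d_l=D_{i,j}$, and add $u_j(\Lambda_{i,j})$ to $x_{l,j}$.
\item For an edge between $(i,j)$ and a node of an epoch $m>j$, add its weight to $y_{l,j,m}$, where $l=\omega(j,m)$. By \eqref{eq:omega}, $l\in[i]\cap\F_j$. Thus $k_l=w_j=s_m$, and \eqref{eq:allowed} holds.
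\end{enumerate}
Let $B_i'=\sum_j(x_{i,j}+c_{i,j})$. The first two rules assign the layer $(i,j)$ to a packet numbered at most $i$. The third gives at least $\mu_q$ to the packets of $[q]$. So $B'([q])$ is at least the right side of \eqref{eq:upper}, which proves \eqref{eq:prefix}.

Finally, we check the power constraints of epoch $j$. Charge each edge at a node of epoch $j$ to that node. Its weight is counted in some $c_{l,j}$ if the other end is later, and in $p_j$ if the other end is earlier. The edges at a common layer weigh at most its surplus. Hence every layer $(i,j)$, private or common, contributes at most $v_j(\Lambda_{i,j})$ to $p_j+\sum_l(x_{l,j}+c_{l,j})$. This sum is thus at most $v_j((0,P_j])$, which is \eqref{eq:Pd}.

Now fix $d\ge j$. The indices $i$ for which $(i,j)$ is common and $D_{i,j}\le d$ form an initial segment of $\F_j$. Their layers therefore fill an interval $(\zeta,P_j]$, which may be empty. These are exactly the layers that the first two rules assign to packets of $\mathcal{G}_{j,d}$, so
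\[
\sum_{l\in\mathcal{G}_{j,d}}x_{l,j}=u_j((\zeta,P_j]).
\]
For such a layer, $[i]\cap\F_j\subseteq\mathcal{G}_{j,d}$, so its edges to later epochs are also credited to packets of $\mathcal{G}_{j,d}$. Only the layers below $\zeta$ contribute to the other packets, and so
\[
\sum_{l\in\F_j\setminus\mathcal{G}_{j,d}}(x_{l,j}+c_{l,j})\le v_j((0,\zeta]).
\]
By \eqref{eq:phi}, constraint \eqref{eq:Pc} holds. Hence $\mathbf{B}'\in\mathcal{R}$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Necessity is Theorem \ref{thm:converse}. For sufficiency we analyze Algorithm \ref{alg}. Fix an epoch $j$, and let $b_d$ be the second argument of $\phi_j$ in \eqref{eq:Pc}. By \eqref{eq:Pc} and \eqref{eq:phi}, the levels in Step 4 exist, do not increase with $d$, and satisfy
\begin{align}\label{eq:suffix}
b_d\le v_j((0,\zeta_d]),\qquad j\le d\le M.
\end{align}

First, we check that every step uses only what is available. The input $X_j$ depends only on packets that have arrived. Each entry of $H_j$ is a hash of data from an earlier epoch $j'$ with $w_{j'}=s_j$. Since there are two users, $s_{j'}=w_j$. So user $w_j$ decoded these data in Step 6 of epoch $j'$ and can compute $H_j$. Each hash of $V_{j,d}$ lies in a list $H_m$ with $m\le d$ and $s_m=w_j$. So user $w_j$ obtains it in Step 6 of epoch $m$. If all decoding steps succeed, every piece of packet $i$ therefore reaches user $k_i$ by the end of epoch $d_i$.

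Next, we bound the error probability, averaged over codebooks and hash functions. By considering the first step that fails, it suffices to analyze each step when it is supplied with the correct results of the earlier steps. The decoders use joint typicality \cite{ElGamalKim}. The true codewords pass with probability tending to one. Below, $\epsilon>0$ can be made arbitrarily small through the typicality parameter, and $n$ is large.

In Step 6, classify a wrong tuple by its first wrong component.
\begin{enumerate}
\item Suppose that this component is $V_{j,d+1}$, with $j\le d\le M$. The codewords of layers $d+1,\dots,M+1$ are then independent of the transmitted ones and have total power $\zeta_d$. The tuple passes with probability at most $e^{-n(v_j((0,\zeta_d])-\epsilon)}$. There are at most $e^{n(1-2\delta)b_d}$ such tuples, and none if $b_d=0$. By \eqref{eq:suffix}, the union bound tends to zero.
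\item Suppose that $(H_j,V_{j,j})$ is wrong. All codewords are then independent of the transmitted ones, and the tuple passes with probability at most $e^{-n(v_j((0,P_j])-\epsilon)}$. There are at most $e^{n(1-\delta)b}$ such tuples, where $b=p_j+\sum_i(x_{i,j}+c_{i,j})$, and none if $b=0$. By \eqref{eq:Pd}, $b\le v_j((0,P_j])$, so the union bound tends to zero.
\end{enumerate}

In Step 7, let $\bar x$ and $\bar c$ be the sums of $x_{i,j}$ and of $c_{i,j}$ over the packets in $V_{j,d}$. If $\bar x+\bar c=0$, there is nothing to decode. Otherwise, user $w_j$ subtracts layers $j,\dots,d-1$ and treats layers $d+1,\dots,M+1$ as Gaussian noise. By Step 4, $u_j((\zeta_d,\zeta_{d-1}])=\bar x$. So a wrong value of $V_{j,d}$ passes the typicality test with probability at most $e^{-n(\bar x-\epsilon)}$. This test does not involve the hash functions applied to $V_{j,d}$. Independently of it, the wrong value matches all the hashes with probability at most $e^{-n((1-\delta)\bar c-\epsilon)}$. There are at most $e^{n(1-2\delta)(\bar x+\bar c)}$ wrong values, so the union bound again tends to zero.

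Finally, replace $X_j$ by zero whenever $\|X_j\|^2>n\tau_j(P_j+\delta)$. This event has vanishing probability. Some choice of the codebooks and hash functions then achieves the sizes $(1-2\delta)\mathbf{B}$ with the powers $P_j+\delta$. The achievable set is closed, so letting $\delta\to0$ completes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{thm:dichotomy}}\label{app:dichotomy}
First, suppose that there is no reversal. The users can then be numbered so that $h_{1,j}\ge\dots\ge h_{K,j}$ for all $j$. Let $(\mathbf{B},\mathbf{P})$ be achievable. Order the packets so that those of user $K$ come first, then those of user $K-1$, and so on. Put
\[
r_{i,j}=\Ib(W_i;Y_{k_i,j}|W_{\prec i},Y_{k_i}^{j-1}).
\]
This is zero for $j<a_i$, so Fano's inequality gives $\sum_{j\in\C_i}r_{i,j}\ge B_i$.

Fix $j$. Let $Q_k$ denote all messages of users $k,\dots,K$, and let $U_k=(Q_k,Y_k^{j-1},\dots,Y_K^{j-1})$. Both are empty for $k=K+1$. By the chain rule,
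\begin{align*}
R_k:=\sum_{i:\,k_i=k}r_{i,j}&=\Ib(X_j;Y_{k,j}|Q_{k+1},Y_k^{j-1})-\Ib(X_j;Y_{k,j}|Q_k,Y_k^{j-1})\\
&\le\Ib(X_j;Y_{k,j}|U_{k+1})-\Ib(X_j;Y_{k,j}|U_k).
\end{align*}
For the inequality, the past outputs of the weaker users are degraded versions of $Y_k^{j-1}$, so they can be added to both conditions without effect. Dropping $Y_k^{j-1}$ from the first condition can then only increase that term.

Define $z_0=0$, and define $z_k$ by $\Ib(X_j;Y_{k,j}|U_{k+1})=\tau_j\ln(1+h_{k,j}z_k)$. Lemma \ref{lem:epi} gives $z_k\le P_j$ and $\Ib(X_j;Y_{k,j}|U_k)\ge\tau_j\ln(1+h_{k,j}z_{k-1})$. Thus \eqref{eq:region} holds, and $R_k\ge0$ forces $z_{k-1}\le z_k$. So $f_j(\mathbf{R})\le P_j$. Choosing $0\le x_{i,j}\le r_{i,j}$ with $\sum_{j\in\C_i}x_{i,j}=B_i$ gives a scheduler with powers at most $\mathbf{P}$. Hence $\ES\le E^*$.

Next, suppose that there is a reversal, say $h_{1,j}<h_{2,j}$ and $h_{1,m}>h_{2,m}$ with $j<m$. Let packet 1 be for user 1, with life time $\{j,\dots,m\}$. Let packet 2 be for user 2, with life time $\{m\}$ and size 1. The other users have no packets and can be ignored, so Theorem \ref{thm:main} applies.

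In every epoch, the marginal scheduling energy of packet 1 is finite at amount zero and tends to infinity with the amount. So for large $B_1$, an optimal scheduler has $x_{1,j}>0$ and $x_{1,m}>0$. Reduce $x_{1,m}$ by a small $\epsilon>0$ and set $y_{1,j,m}=\epsilon$. By \eqref{eq:f}, in an epoch with unequal gains we have $\phi(0,a+b)<\phi(a,b)$ whenever $a>0$. Program \eqref{eq:P} now requires the power
\[
\max\{\phi_j(x_{1,j},0),\ \phi_j(0,x_{1,j}+\epsilon)\}=\phi_j(x_{1,j},0)
\]
in epoch $j$, provided that $\epsilon$ is small. In epoch $m$ it requires
\[
\max\{\phi_m(1,x_{1,m}-\epsilon),\ \phi_m(0,1+x_{1,m})\}<\phi_m(1,x_{1,m}).
\]
The other epochs are unchanged. Hence $E^*<\ES$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
First, we prove the upper bound. Let $(\mathbf{B},\mathbf{P})$ be achievable. For $S\subseteq[N]$, let $\bar h_j(S)=\max\{h_{k_i,j}:i\in S\cap\F_j\}$, with the empty maximum equal to zero. Put $F_j(S)=\tau_j\ln(1+\bar h_j(S)P_j)$. We claim that
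\begin{align}\label{eq:cut}
B(S)\le\sum_{j=1}^MF_j(S).
\end{align}
The argument decodes the packets in order of arrival, as is done for linear policies in \cite{AoI}.

Consider an observer that knows the messages outside $S$ and hears epoch $j$ with gain $\bar h_j(S)$. It treats the packets $i\in S$ in order of arrival, and for each it builds a copy of $Y_{k_i}^{d_i}$. For $j\in\C_i$, it scales its own output and adds noise. For $j<a_i$, the input $X_j$ depends only on messages that it knows or has already estimated, so it re-encodes them and simulates the channel. It then applies the decoder of packet $i$ to the copy. If its earlier estimates are right, this copy equals the one built from the true inputs, which has the same joint law with the messages as $Y_{k_i}^{d_i}$. The observer's error probability is therefore at most $N$ times that of the code. Fano's inequality and the capacity of the observer's channel give \eqref{eq:cut}.

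Each $F_j$ is the maximum of fixed nonnegative weights over $S$, so it is nondecreasing and submodular, and $F_j(\emptyset)=0$. For such functions, the polymatroid $\{\mathbf{b}\ge0:b(S)\le\sum_jF_j(S)\text{ for all }S\}$ is the Minkowski sum of the polymatroids of the $F_j$ \cite[Ch.~44]{Schrijver}. So there are $x_{i,j}\ge0$ with $\sum_jx_{i,j}=B_i$ and $\sum_{i\in S}x_{i,j}\le F_j(S)$ for all $S$ and $j$. In particular, $x_{i,j}=0$ unless $j\in\C_i$ and $h_{k_i,j}>0$, so these amounts define a scheduler.

In the notation of \eqref{eq:f}, this scheduler has $R_k+\dots+R_q\le\tau_j\ln(1+g_kP_j)$ for all $k$. Hence
\[
f_j(\mathbf{R}_j)\le\sum_{k=1}^q\Big(\frac1{g_k}-\frac1{g_{k-1}}\Big)g_kP_j=\Big(q-\sum_{k=2}^q\frac{g_k}{g_{k-1}}\Big)P_j .
\]
If $q=1$, the last factor is 1. Otherwise the $q-1$ ratios have product at least $1/\Delta$, so the inequality of arithmetic and geometric means bounds the factor by $\Gamma(q,\Delta)$. Since $t(1-\Delta^{-1/t})$ is nondecreasing in $t>0$, we have $\Gamma(q,\Delta)\le\Gamma(K,\Delta)$. This proves $\ES\le\Gamma(K,\Delta)E^*$.

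Next, we construct instances that approach the bound. Fix $\epsilon>0$. Put $g_k=\Delta^{-(k-1)/(K-1)}$ for $1\le k\le K$, and $g_{K+1}=0$. The channel is time-invariant. It has a shared band of width $\Omega$, on which user $k$ has gain $g_k$. For each $k\ge2$ it also has a band of unit width, on which user $k$ has gain $L_k$ and all other users have gain zero. The spread is $\Delta$.

Packet $k$ is for user $k$, has size $B_k=g_k-g_{k+1}$, and lives during the time interval $[-T_k,T_k]$. Set $T_1=1$. For $k=2,\dots,K$ in turn, first choose $L_k$ so large, and then $T_k\le T_{k-1}/2$ so small, that
\begin{align}\label{eq:choice}
\frac{T_{k-1}}2\ln\Big(1+\frac{2L_k\epsilon}{T_{k-1}}\Big)>1,\qquad
2T_k\ln\Big(1+\frac{L_kK}{2T_k}\Big)\le\epsilon g_K .
\end{align}
Lastly, choose $\Omega$ so large that
\begin{align}\label{eq:wide}
2T_K\Omega\ln\Big(1+\frac{(1+\epsilon)g_k}{2T_K\Omega}\Big)>g_k,\qquad1\le k\le K.
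\end{align}

Consider the following code. At time $-T_{k-1}$, packets $1,\dots,k-1$ have arrived, and their total size is less than 1. By the first inequality in \eqref{eq:choice}, energy $\epsilon$ delivers all of them to user $k$ over its own band by time $-T_{k-1}/2$. During $[-T_K,T_K]$, send on the shared band one Gaussian codeword of energy $1+\epsilon$, indexed by all $K$ packets. User $k$ knows the first $k-1$ indices, and the others have total size $\sum_{l\ge k}B_l=g_k$. By \eqref{eq:wide}, it decodes them by time $T_K\le T_k$. Therefore $E^*\le1+K\epsilon$.

Now consider a scheduler with energy at most $K$. By concavity of the logarithm and the second inequality in \eqref{eq:choice}, it sends at most $\epsilon g_K$ nats of packet $k$ over the band of user $k$. Using $e^t-1\ge t$ in \eqref{eq:f} shows that the energy of an epoch is at least the sum, over the users, of amount divided by gain. Every other nat of packet $k$ thus costs at least $1/g_k$, and the scheduler spends at least
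\[
\sum_{k=1}^K\frac{B_k-\epsilon g_K}{g_k}\ge\Gamma(K,\Delta)-K\epsilon .
\]
A scheduler with energy above $K$ satisfies this bound as well, since $\Gamma(K,\Delta)\le K$. Hence $\ES/E^*\ge(\Gamma(K,\Delta)-K\epsilon)/(1+K\epsilon)$, and we let $\epsilon\to0$.

Both estimates remain valid if every zero gain is raised to $g_K$. Letting $\Delta\to\infty$ then shows that the supremum of $\ES/E^*$ over channels with positive gains is $K$. \hfill$\Box$

\end{document}
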